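\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\mincut}{\mathrm{mincut}}
\newcommand{\Reff}{R_{\mathrm{eff}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}

\begin{document}

\title{When Cut Sparsifiers Are Spectral Sparsifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every spectral sparsifier is a cut sparsifier, and Spielman and Teng gave an
example in which the converse fails. We determine the graphs for which the
converse holds. Define the \emph{length} $\Lambda$ of a connected weighted graph
$G$ to be the largest product of the minimum cut and the effective resistance
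between two sets of vertices. We prove that when $\epsilon\Lambda^{2}$ is below
an absolute constant, every graph on the same vertices whose cuts are within a
factor $1+\epsilon$ of those of $G$ is a
$(1+O(\sqrt{\epsilon}\,\Lambda))$-spectral approximation of $G$. This bound is
tight in the worst case. Conversely, for every $G$, one of these graphs has
spectral error at least $\epsilon\Lambda$.

With no assumption on the length, and for $\epsilon\le 1$, we show that such
approximate cuts determine the fourth root of every normalized Laplacian
eigenvalue up to an additive $3\sqrt{\epsilon}$, which is optimal up to the
constant. We also construct arbitrarily large unweighted graphs that have
$(1+\epsilon)$-cut sparsifiers with $(1+o(1))n$ edges, but whose
$(1+\epsilon)$-spectral sparsifiers need $\Omega(n/\epsilon^{2})$ edges.
\end{abstract}

\section{Introduction}

There are two standard ways for one weighted graph to approximate another on
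the same vertex set $V$. Both are expressed through the energy
\[
  \En_{G}(x) = x^{T}L_{G}x = \sum_{(u,v)} w_{(u,v)}\,(x(u)-x(v))^{2},
\]
where $L_{G}$ is the Laplacian of $G$. Following Spielman and Teng~\cite{ST},
we call $H$ a \emph{$\sigma$-spectral approximation} of $G$ if
\begin{equation}\label{eqn:approx}
  \En_{H}(x)/\sigma \le \En_{G}(x) \le \sigma\,\En_{H}(x)
\end{equation}
for all $x\in\R^{V}$. Following Bencz\'ur and Karger~\cite{BK}, we call it a
\emph{$\sigma$-cut approximation} if \eqref{eqn:approx} holds for all
$x\in\{0,1\}^{V}$. A sparsifier is an approximation by a reweighted subgraph
with few edges.

To distinguish the two notions, Spielman and Teng take a long ring of complete
bipartite graphs and add one edge across it~\cite[Example~3]{ST}. The new edge
hardly changes any cut, but it multiplies the energy of a vector that varies
slowly around the ring. We ask whether this is the only way in which the two
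notions can differ. \emph{For which graphs is every good cut approximation a
good spectral approximation?}

The relevant feature of the ring is that its opposite sides are joined by a
large flow and yet are far apart electrically. So, we define the \emph{length}
of a connected weighted graph by
\[
  \Lambda(G) = \max_{A,B}\ \mincut_{G}(A,B)\cdot\Reff(A,B),
\]
where $A$ and $B$ range over disjoint non-empty sets of vertices, and
$\Reff(A,B)$ is the effective resistance between them once each has been
contracted to a point. An unweighted path with $\ell$ edges has length $\ell$,
and expanders have length $O(1)$.

Our main result is that length is the only obstruction. Let $G$ be connected,
with $n$ vertices and length $\Lambda$, and set
\[
  \Lambda^{*} = \Lambda\cdot\min(\Lambda,\log n).
\]
We prove that if $\epsilon\Lambda^{*}$ is below an absolute constant, then
every $(1+\epsilon)$-cut approximation of $G$ is a
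$(1+O(\sqrt{\epsilon\Lambda^{*}}))$-spectral approximation. Conversely, every
$G$ has a $(1+\epsilon)$-cut approximation, obtained by adding edges, that
multiplies some energy by $1+\epsilon\Lambda$. Thus, the accuracy at which all
cut approximations become $2$-spectral approximations lies between
$\Omega(1/\Lambda^{2})$ and $1/\Lambda$, whatever the number of vertices and
the range of the weights. As with Cheeger's inequality, both extremes occur.

We then bound what can be lost in a connected graph of any length. For
$\epsilon\le1$, the normalized Laplacian eigenvalues of a $(1+\epsilon)$-cut
approximation satisfy
\[
  \abs{\lambda_{k}(H)^{1/4}-\lambda_{k}(G)^{1/4}} \le 3\sqrt{\epsilon}
  \quad\text{for every $k$.}
\]
Moreover, for every $k$, inequality \eqref{eqn:approx} holds with
$\sigma=(1+\sqrt{2\epsilon n/k})^{2}$ on a subspace of codimension less than
$k$. Both bounds are tight up to the constants $3$ and $2$.

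Finally, we ask whether a graph that has a small cut sparsifier must have some
small spectral sparsifier. It need not. For every $\epsilon\le1$ there are
arbitrarily large unweighted graphs for which the two sizes at accuracy
$1+\epsilon$ differ by a factor of $\Omega(1/\epsilon^{2})$. No larger factor
is possible.

\section{The Bigger Picture}

The closest result that we know is the generalized Cheeger inequality of
Koutis, Miller and Peng~\cite{KMP}. It says that if no cut of $H$ exceeds the
corresponding cut of $G$, then $\En_{H}\le O(1/\Phi_{G})\,\En_{G}$, where
$\Phi_{G}$ is the conductance of $G$. That bound does not tend to $1$ as the
cuts of $H$ approach those of $G$. Nor is high conductance necessary: a
complete binary tree has conductance $O(1/n)$ and length $O(\log n)$.
Trevisan~\cite{Trevisan} discusses obstacles to Cheeger-type inequalities for
pairs of graphs. The converse to the expander mixing lemma of Bilu and
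Linial~\cite{BL} does turn small discrepancy into small spectral error, but the
error is measured against the degrees rather than against the energy.

Our results fit into the framework of~\cite{ST}, which decomposes an unweighted
graph into pieces with $\lambda_{2}=\Omega(1/\log^{2}n)$ and then analyzes one
sampling procedure on each piece. By Theorem~\ref{thm:eigs}, \emph{any} cut
approximation of accuracy $1+c\delta^{2}/\log n$, for a small constant $c$ and
$\delta\le1$, is a $(1+\delta)$-spectral approximation of such a piece.

Batson, Spielman and Srivastava~\cite{BSS} proved that for $\epsilon\le1$ every
weighted graph has a reweighted subgraph with $O(n/\epsilon^{2})$ edges that is
a $(1+\epsilon)$-spectral approximation. Chen, Shi and Trevisan~\cite{CST} gave
the first graphs for which cut sparsifiers can be smaller than spectral ones.
Their separation is by a factor tending to $\pi/2$, and we know of no larger
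one. A polynomial separation is known for a different resource, the dimension
of linear sketches of weighted graphs~\cite{CCY}.

Several of our ingredients come from elsewhere. Ahn, Guha and
McGregor~\cite{AGM} bounded the product of connectivity and effective
resistance for single edges, and Schild~\cite{Schild} characterized
$\lambda_{2}$ by effective resistances between sets. The functional in
Section~\ref{sec:energies} is of the kind used in real
interpolation~\cite{BerghLofstrom}. The proof of Lemma~\ref{lem:cheeger}
contains the Cauchy--Schwarz step from the usual proof of Cheeger's inequality.

\section{Outline}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:examples} gives
three examples, which prove the converse in our main theorem and explain the
form of its upper bound. In Section~\ref{sec:energies}, we bound the change in
the energy of a vector by a quantity that depends only on the vector and on
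$G$. We bound that quantity by the length in Section~\ref{sec:length}, and by
the Rayleigh quotient in Section~\ref{sec:eigs}, where we also count the
directions in which a cut approximation can fail. Section~\ref{sec:size}
compares the sizes of sparsifiers, and Section~\ref{sec:final} lists what we
leave open.

\section{Background and Notation}\label{sec:background}

We write $\log$ for the base-$2$ logarithm and $t_{+}$ for $\max(t,0)$. Graphs
are undirected and have non-negative weights. Throughout, $G$ is a connected
graph on $n\ge2$ vertices and $H$ is a graph on the same vertices. Their
weights are $w_{e}$ and $h_{e}$, where $e$ ranges over all pairs of vertices.
Quantities without a graph in the subscript refer to $G$. For $e=(u,v)$, let
\[
  \nabla_{e}x=\abs{x(u)-x(v)},\qquad
  \TV(x)=\sum_{e}w_{e}\nabla_{e}x,\qquad
  \cut_{G}(S)=\En_{G}(\one_{S}).
\]
The graph $H$ is a $(1+\epsilon)$-cut approximation of $G$ exactly when
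\[
  \abs{\cut_{H}(S)-\cut_{G}(S)}\le\epsilon\min(\cut_{G}(S),\cut_{H}(S))
  \quad\text{for all $S$,}
\]
so the relation is symmetric. We do not require $H$ to be a subgraph of $G$.

An \emph{$\ell_{1}$-metric} is a function $d$ on pairs that is a non-negative
combination of the functions $e\mapsto\nabla_{e}\one_{S}$. By linearity, every
$(1+\epsilon)$-cut approximation satisfies
\begin{equation}\label{eqn:l1}
  \Big|\sum_{e}(h_{e}-w_{e})d_{e}\Big|\le\epsilon\sum_{e}w_{e}d_{e}
  \quad\text{for every $\ell_{1}$-metric $d$.}
\end{equation}

For disjoint sets $A$ and $B$, we let $\mincut(A,B)$ be the least value of
$\cut(S)$ with $B\subseteq S\subseteq V-A$. It is zero if either set is empty.
For non-empty sets,
\[
  1/\Reff(A,B)=\min\{\En(f): \text{$f=0$ on $A$ and $f=1$ on $B$}\}.
\]
Taking $f=\one_{S}$ shows that $\Lambda\ge1$. If every simple path in $G$ has
at most $\ell$ edges, then $\Lambda\le\ell$. Indeed, decompose a maximum flow
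from $A$ to $B$ into paths. The squared differences of $f$ along each path sum
to at least $1/\ell$, so $\En(f)\ge\mincut(A,B)/\ell$.

We will use the length in the following way. Given a vector $y$ and an interval
$I=[t,t+r]$, let $y_{I}$ be the result of moving each entry of $y$ to the
nearest point of $I$. Taking $f=(y_{I}-t)/r$ gives
\begin{equation}\label{eqn:slab}
  \mincut(\{y\le t\},\{y\ge t+r\})\le\Lambda\,\En(y_{I})/r^{2}.
\end{equation}

Let $D_{G}$ be the diagonal matrix of weighted degrees. We write
$0=\lambda_{1}(G)<\lambda_{2}(G)\le\dots\le\lambda_{n}(G)\le2$ for the
eigenvalues of $D_{G}^{-1/2}L_{G}D_{G}^{-1/2}$.

\section{A few examples}\label{sec:examples}

\subsection{Example 1: Shortcutting a Flow}

The edge across the ring has an analog in every graph. Let $A$ and $B$ attain
$\Lambda(G)$, and decompose a maximum flow from $A$ to $B$ into paths. Form a
graph $K$ by joining the two ends of each path by an edge whose weight is the
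value of that path. A set that separates the ends of a path also cuts the path,
so $\cut_{K}\le\cut_{G}$. Hence $H=G+\epsilon K$ is a $(1+\epsilon)$-cut
approximation of $G$. If $f$ attains $1/\Reff(A,B)$, then
\begin{equation}\label{eqn:shortcut}
  \En_{H}(f)=\En_{G}(f)+\epsilon\,\mincut(A,B)=(1+\epsilon\Lambda)\,\En_{G}(f).
\end{equation}

\subsection{Example 2: Moving Leaves}

For small $\epsilon$, moving light edges does more harm than adding them. This
is the source of the square roots in our bounds.

\begin{lemma}[Moving Leaves]\label{lem:leaves}
Let $P$ be connected, let $\cut_{K}\le\cut_{P}$, and suppose that
$\En_{K}(x)=\kappa\,\En_{P}(x)>0$. For every $\epsilon>0$, one can attach one
new leaf to $P$ for each edge of $K$ in two ways, obtaining graphs $G$ and $H$,
so that $H$ is a $(1+\epsilon)$-cut approximation of $G$,
$\Lambda(G)\le9\Lambda(P)$, and an extension of $x$ satisfies
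\[
  \En_{H}(x)\ge\left(1+\sqrt{\epsilon\kappa}/2\right)^{2}\En_{G}(x).
\]
\end{lemma}
\begin{proof}
For each edge $(u,v)$ of $K$, of weight $a$, create a vertex $z$. Join it with
weight $\epsilon a$ to $u$ in $G$ and to $v$ in $H$. These two edges contribute
equally to every cut that does not separate $u$ from $v$. So the cuts of $G$
and $H$ differ by at most $\epsilon\,\cut_{K}\le\epsilon\,\cut_{P}$, and both
graphs contain $P$.

Set $x(z)=x(u)+(x(u)-x(v))/\sqrt{\epsilon\kappa}$. Then
$\En_{G}(x)=2\En_{P}(x)$ and
$\En_{H}(x)=(1+(1+\sqrt{\epsilon\kappa})^{2})\En_{P}(x)$. The ratio is
$1+\sqrt{\epsilon\kappa}+\epsilon\kappa/2$, which gives the stated inequality.

To bound the length, let $f$ be $0$ on $A$ and $1$ on $B$. By \eqref{eqn:slab},
$P$ has a cut of weight at most $9\Lambda(P)\En_{P}(f)$ that separates its
vertices with $f\le1/3$ from those with $f\ge2/3$. Put the leaves in $A\cup B$
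on their required sides, and put every other leaf with its neighbor. The edge
at a leaf is then cut only if $f$ changes by at least $1/3$ along it. So
$\mincut_{G}(A,B)\le9\Lambda(P)\En_{G}(f)$.
\end{proof}

\subsection{Example 3: Shortcuts at Many Scales}\label{ssec:ruler}

Our last example shows why $\Lambda^{*}$ appears instead of $\Lambda$. Fix
integers $1\le d\le p$. Let $P_{0}$ be a path of $p$ edges of weight $1$, and
let $P_{j}$ be the path made of two copies of $P_{j-1}$ joined by an edge of
weight $2^{-j}$. The total resistance of $P_{j}$ is $2^{j}(p+j)$.

We first check that $\Lambda(P_{d})=p+d$. The vertices of $A\cup B$ divide a
path into pieces. Both $\mincut(A,B)$ and $1/\Reff(A,B)$ are sums over the
pieces with one end in $A$ and the other in $B$. So the length of a path is the
maximum, over its subpaths, of the total resistance divided by the largest
resistance of an edge. A subpath of $P_{d}$ whose largest resistance is $2^{j}$
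lies in a copy of $P_{j}$, so its ratio is at most $p+j$. The whole path has
ratio $p+d$.

Now let $K$ join the ends of every copy of $P_{j}$ by an edge of weight
$2^{-j-1}$, for $0\le j\le d$. An edge of $P_{d}$ of weight $2^{-j}$ lies
beneath edges of $K$ of total weight at most $\sum_{i\ge j}2^{-i-1}=2^{-j}$.
Hence $\cut_{K}\le\cut_{P_{d}}$. If $x(v)$ is the resistance between $v$ and
the left end of the path, then
\[
  \frac{\En_{K}(x)}{\En_{P_{d}}(x)}
  =\frac{\sum_{j=0}^{d}2^{d-j}\,2^{-j-1}\,4^{j}(p+j)^{2}}{2^{d}(p+d)}
  \ge\frac{pd}{4}.
\]
For $d=p$, the graph $P_{d}+\epsilon K$ therefore multiplies an energy by at
least $1+\epsilon\Lambda(P_{d})^{2}/16$.

More generally, suppose that $\log p\le d\le p$ and apply
Lemma~\ref{lem:leaves}. The resulting graph $G$ has $\Lambda\le18p$ and
$n\le2^{d}(p+3)$, so $\log n\le4d$ and $\Lambda^{*}\le72pd$. For every
$\epsilon>0$ we obtain a pair of graphs with
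\begin{equation}\label{eqn:tight}
  \sqrt{\En_{H}(x)}\ge\left(1+\sqrt{\epsilon\Lambda^{*}}/34\right)\sqrt{\En_{G}(x)}.
\end{equation}

\section{Comparing Energies}\label{sec:energies}

In this section, we bound the effect of a cut approximation on a single vector
$x$. Cuts control total variation, but the total variation of $x$ may be large
because of edges along which $x$ barely changes. To discount them, we allow
ourselves to perturb $x$. Define
\[
  T_{x}(r)=\min\{\TV(y):\norm{x-y}_{\infty}\le r\}
  \quad\text{and}\quad
  N(x)=\int_{0}^{\infty}T_{x}(r)\,dr .
\]
The function $T_{x}$ is non-increasing and vanishes for large $r$. It is
unchanged by adding a constant to $x$, and
\begin{equation}\label{eqn:triangle}
  T_{x}(r+\rho)\le T_{y}(r)\quad\text{whenever $\norm{x-y}_{\infty}\le\rho$.}
\end{equation}

\begin{theorem}[Comparing Energies]\label{thm:compare}
Let $\epsilon>0$ and let $H$ be a $(1+\epsilon)$-cut approximation of $G$.
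Then, for every $x\in\R^{V}$,
\[
  \abs{\sqrt{\En_{H}(x)}-\sqrt{\En_{G}(x)}}\le4\sqrt{\epsilon N(x)}.
\]
\end{theorem}

We will write $t^{2}$ as an integral of the functions $(t-\rho)_{+}$, and treat
each of these by the following lemma.

\begin{lemma}\label{lem:hinge}
If $H$ is a $(1+\epsilon)$-cut approximation of $G$, then for every
$y\in\R^{V}$ and $\rho>0$,
\[
  \Big|\sum_{e}(h_{e}-w_{e})(\nabla_{e}y-\rho)_{+}\Big|\le2\epsilon\,\TV(y).
\]
\end{lemma}
\begin{proof}
We have $(\nabla_{e}y-\rho)_{+}=\nabla_{e}y-\min(\nabla_{e}y,\rho)$. By
\eqref{eqn:l1}, it suffices to show that both terms are $\ell_{1}$-metrics. The
first equals $\int\nabla_{e}\one_{\{y>t\}}\,dt$. For the second, partition the
vertices according to the value of $\lfloor(y(v)+t)/\rho\rfloor$. The set of
$t\in[0,\rho)$ for which the ends of $e$ lie in different parts has measure
$\min(\nabla_{e}y,\rho)$. For each $t$, the indicator of this event is half the
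sum of $\nabla_{e}\one_{S}$ over the parts $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Fix $\delta\in(0,1)$. Given $R>0$, set $r=\delta R/4$ and let $y$ attain
$T_{x}(r)$. As $\abs{\nabla_{e}x-\nabla_{e}y}\le2r$,
\[
  (\nabla_{e}x-R)_{+}\le(\nabla_{e}y-(R-2r))_{+}\le(\nabla_{e}x-(1-\delta)R)_{+}.
\]
Applying Lemma~\ref{lem:hinge} to the middle term gives
\[
  \sum_{e}h_{e}(\nabla_{e}x-R)_{+}
  \le\sum_{e}w_{e}(\nabla_{e}x-(1-\delta)R)_{+}+2\epsilon\,T_{x}(\delta R/4).
\]
We integrate over $R$, using $\int_{0}^{\infty}(t-aR)_{+}\,dR=t^{2}/(2a)$, and
obtain
\[
  \En_{H}(x)\le\frac{\En_{G}(x)}{1-\delta}+\frac{16\epsilon N(x)}{\delta}.
\]
The infimum of the right-hand side over $\delta$ is
$\big(\sqrt{\En_{G}(x)}+4\sqrt{\epsilon N(x)}\big)^{2}$. Since
Lemma~\ref{lem:hinge} bounds an absolute value, the last two displays also hold
with $h$ and $w$, and $\En_{H}$ and $\En_{G}$, exchanged, while $T_{x}$ and $N$
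are still computed in $G$. This gives the other direction.
\end{proof}

\section{Graphs of Small Length}\label{sec:length}

\begin{theorem}[Cuts and Length]\label{thm:main}
Let $G$ be a connected weighted graph with $n\ge2$ vertices and length
$\Lambda$. Let $\Lambda^{*}=\Lambda\min(\Lambda,\log n)$ and let $\epsilon>0$.
Then,
\begin{itemize}
\item[(L.1)] every $(1+\epsilon)$-cut approximation $H$ of $G$ and every
$x\in\R^{V}$ satisfy
\[
  \abs{\sqrt{\En_{H}(x)}-\sqrt{\En_{G}(x)}}
  \le33\sqrt{\epsilon\Lambda^{*}}\sqrt{\En_{G}(x)},\quad\text{and}
\]
\item[(L.2)] some $(1+\epsilon)$-cut approximation $H$ of $G$, not necessarily
a subgraph, and some non-constant $x$ satisfy
$\En_{H}(x)=(1+\epsilon\Lambda)\En_{G}(x)$.
\end{itemize}
\end{theorem}

If $t=33\sqrt{\epsilon\Lambda^{*}}$ is less than $1$, then (L.1) implies that
$H$ is a $(1-t)^{-2}$-spectral approximation of $G$. By \eqref{eqn:tight}, there
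are graphs on which only the constant in (L.1) can be improved.

To prove (L.1) we must bound $N(x)$ by a multiple of $\En(x)$. We first bound
$T_{x}(r)$ for a single $r$, and then integrate in two different ways.

\subsection{Rounding at One Scale}

Given $y$ and $r>0$, let $I_{i}=[ir,(i+1)r]$ for integers $i$, and define
\[
  m_{i}=\mincut(\{y\le ir\},\{y\ge(i+1)r\}),\qquad
  Q_{r}(y)=\sum_{e}w_{e}\,\nabla_{e}y\,\min(\nabla_{e}y,r).
\]
The numbers $\nabla_{e}y_{I_{i}}$ sum to $\nabla_{e}y$, and each is at most
$\min(\nabla_{e}y,r)$. So, summing \eqref{eqn:slab} over $i$ gives
\begin{equation}\label{eqn:summ}
  \sum_{i}m_{i}\le\Lambda\,Q_{r}(y)/r^{2}.
\end{equation}

\begin{lemma}[Rounding]\label{lem:round}
For every $y$ and $r>0$, we have $T_{y}(r)\le\Lambda\,Q_{r}(y)/r$.
\end{lemma}
\begin{proof}
By adding a constant, we may assume that $y\ge0$. For $i\ge0$, let $S_{i}$
attain $m_{i}$, so that $\{y\ge(i+1)r\}\subseteq S_{i}\subseteq\{y>ir\}$. Let
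$z=r\sum_{i\ge0}\one_{S_{i}}$. If $y(v)\in I_{j}$, then $v$ lies in $S_{i}$ for
every $i<j$ and for no $i>j$. So $\norm{y-z}_{\infty}\le r$. As
$\TV(z)\le r\sum_{i}m_{i}$, the lemma follows from \eqref{eqn:summ}.
\end{proof}

This bound cannot be integrated as it stands, because an edge contributes
$\Lambda w_{e}(\nabla_{e}y)^{2}/r$ for all large $r$. The easy remedy is to
contract the edges along which the vector changes very little.

\begin{lemma}\label{lem:log}
For every $x$, we have $N(x)\le2\Lambda(1+\ln n)\,\En(x)$.
\end{lemma}
\begin{proof}
Fix $r$, and call an edge tiny if $\nabla_{e}x\le r/n$. Let $U\subseteq\R$ be
the union, over tiny edges $(u,v)$, of the intervals between $x(u)$ and $x(v)$.
The intervals of a spanning forest of the tiny edges cover $U$, so $U$ has
measure at most $r$. Let $y(v)$ be $x(v)$ minus the measure of
$U\cap(-\infty,x(v)]$. Then $\norm{x-y}_{\infty}\le r$, every edge has
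$\nabla_{e}y\le\nabla_{e}x$, and tiny edges have $\nabla_{e}y=0$. By
\eqref{eqn:triangle} and Lemma~\ref{lem:round},
\[
  T_{x}(2r)\le\Lambda\sum_{e:\,\nabla_{e}x>r/n}
  w_{e}\,\nabla_{e}x\,\min(\nabla_{e}x/r,1).
\]
The term for $e$ integrates over $r$ to $w_{e}(\nabla_{e}x)^{2}(1+\ln n)$, and
the left-hand side integrates to $N(x)/2$.
\end{proof}

\subsection{Removing the Dependence on $n$}

The second remedy rests on the fact that, in a graph of small length, most of
an electrical flow cannot descend far without taking a steep step. Otherwise it
would use a small fraction of the capacity of its edges, and scaling it up
would give a flow larger than \eqref{eqn:summ} allows.

\begin{lemma}[Steep Edges]\label{lem:steep}
Let $y\in\R^{V}$ and $r>0$. Call an edge steep if $\nabla_{e}y>r/(2\Lambda)$,
and let $J$ be the sum of $w_{e}\nabla_{e}y$ over the steep edges. Then,
\[
  T_{y}(r)\le\Lambda\left(2\norm{Ly}_{1}+6J\right).
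\]
\end{lemma}
\begin{proof}
Send $w_{e}\nabla_{e}y$ units of flow along each edge, from its higher end to
its lower end. This flow is acyclic, and the net flow out of the vertices is
$Ly$. So it is a sum of descending paths of total value $F=\norm{Ly}_{1}/2$.

Deleting the steep edges breaks each path into \emph{segments}, each of which
inherits the value of its path. A path with $j$ steep edges yields at most
$j+1$ segments, so the segments have total value at most $F+J$. Let the
\emph{drop} of a segment be the difference of $y$ between its ends. The energy
on the edges that are not steep is
\[
  \En_{0}=\sum_{\text{$e$ not steep}}w_{e}(\nabla_{e}y)^{2}
  =\sum_{\text{segments}}\text{value}\cdot\text{drop}.
\]

Say that a segment \emph{spans} $I_{i}$ if it starts in $\{y\ge(i+1)r\}$ and
ends in $\{y\le ir\}$, and let $a_{i}$ be the total value of the segments that
span $I_{i}$. A segment of drop $t$ spans at least $t/r-2$ of the intervals.
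Therefore,
\[
  \En_{0}\le2r(F+J)+r\sum_{i}a_{i}.
\]
Every segment that spans $I_{i}$ crosses the cut that attains $m_{i}$, and the
segments put at most $w_{e}r/(2\Lambda)$ units of flow on any edge $e$. So
$a_{i}\le m_{i}r/(2\Lambda)$, and \eqref{eqn:summ} gives
$r\sum_{i}a_{i}\le Q_{r}(y)/2$. We conclude that
\[
  Q_{r}(y)\le\En_{0}+rJ\le2rF+3rJ+Q_{r}(y)/2.
\]
Thus $Q_{r}(y)\le r(4F+6J)$, and Lemma~\ref{lem:round} finishes the proof.
\end{proof}

To make $\norm{Ly}_{1}$ small, we apply Lemma~\ref{lem:steep} to a smoothed
copy of $x$.

\begin{lemma}[Smoothing]\label{lem:smooth}
For $\rho>0$, let $y_{\rho}$ minimize $\En(y)$ subject to
$\norm{x-y}_{\infty}\le\rho$, and let $g(\rho)=\En(y_{\rho})$. Then,
\[
  \norm{Ly_{\rho}}_{1}\le\frac{g(\rho/2)-g(\rho)}{\rho}
  \quad\text{and}\quad
  \int_{0}^{\infty}\frac{g(\rho/2)-g(\rho)}{\rho}\,d\rho\le(\ln2)\,\En(x).
\]
\end{lemma}
\begin{proof}
The gradient of $\En$ at $y_{\rho}$ is $2Ly_{\rho}$, so $y_{\rho}$ also
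minimizes the linear function $\langle Ly_{\rho},y\rangle$ on the same cube.
That is, $\langle Ly_{\rho},x-y_{\rho}\rangle=\rho\norm{Ly_{\rho}}_{1}$. Also,
$\langle Ly_{\rho},y_{\rho/2}-x\rangle\ge-(\rho/2)\norm{Ly_{\rho}}_{1}$. By
convexity,
\[
  g(\rho/2)\ge g(\rho)+2\langle Ly_{\rho},y_{\rho/2}-y_{\rho}\rangle
  \ge g(\rho)+\rho\norm{Ly_{\rho}}_{1}.
\]
For the second claim, note that $g$ is non-increasing with values in
$[0,\En(x)]$. The integral over $[a,b]$ equals
$\int_{a/2}^{a}g(\rho)\,d\rho/\rho-\int_{b/2}^{b}g(\rho)\,d\rho/\rho$, which is
at most $(\ln2)\En(x)$.
\end{proof}

\begin{lemma}\label{lem:square}
For every $x$, we have $N(x)\le67\Lambda^{2}\,\En(x)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:steep} to $y_{\rho}$ with $r=8\Lambda\rho$. A steep edge
has $\nabla_{e}y_{\rho}>4\rho$, and hence
\[
  \nabla_{e}x\ge\nabla_{e}y_{\rho}-2\rho>\nabla_{e}y_{\rho}/2>2\rho .
\]
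As $r+\rho\le9\Lambda\rho$, inequality \eqref{eqn:triangle} and
Lemma~\ref{lem:smooth} give
\[
  T_{x}(9\Lambda\rho)\le T_{y_{\rho}}(r)
  \le\Lambda\Big(2\,\frac{g(\rho/2)-g(\rho)}{\rho}
  +12\sum_{e:\,\nabla_{e}x>2\rho}w_{e}\nabla_{e}x\Big).
\]
Integrating over $\rho$, we find
$N(x)/(9\Lambda)\le\Lambda(2\ln2+6)\En(x)$, and $9(2\ln 2+6)<67$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:log} and~\ref{lem:square} show that
$N(x)\le67\Lambda^{*}\En(x)$. As $4\sqrt{67}<33$, part (L.1) follows from
Theorem~\ref{thm:compare}. Part (L.2) is \eqref{eqn:shortcut}.
\end{proof}

\section{Eigenvalues}\label{sec:eigs}

We now show that, whatever the length of $G$, a cut approximation can fail
badly only at the bottom of the spectrum, and only in few directions.

\subsection{The Normalized Laplacian}

\begin{theorem}[Eigenvalues from Cuts]\label{thm:eigs}
Let $\epsilon>0$ and let $H$ be a $(1+\epsilon)$-cut approximation of a
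connected graph $G$. Then,
\begin{itemize}
\item[(E.1)] for every $x$,
$\ \big|\sqrt{\En_{H}(x)}-\sqrt{\En_{G}(x)}\big|
\le4\sqrt{\epsilon}\,\lambda_{2}(G)^{-1/4}\sqrt{\En_{G}(x)}$, and
\item[(E.2)] if $\epsilon\le1$, then
$\abs{\lambda_{k}(H)^{1/4}-\lambda_{k}(G)^{1/4}}\le3\sqrt{\epsilon}$ for every
$k$.
\end{itemize}
\end{theorem}

Comparing (E.1) with (L.2) as $\epsilon\to\infty$ shows that
$\Lambda\le16/\sqrt{\lambda_{2}}$. An unweighted path has
$\lambda_{2}=\Theta(1/\Lambda^{2})$. So on a path, accuracy
$\epsilon=c/\Lambda$ for a small constant $c$ already yields a $2$-spectral
approximation. This is the opposite extreme from Section~\ref{ssec:ruler}.

\begin{lemma}\label{lem:cheeger}
For every $x$, we have $N(x)\le\sqrt{\En(x)\,x^{T}Dx/2}$.
\end{lemma}
\begin{proof}
The function $s_{r}(t)=\mathrm{sign}(t)(\abs{t}-r)_{+}$ is non-decreasing,
moves every point by at most $r$, and satisfies
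$\int_{0}^{\infty}s_{r}(t)\,dr=t\abs{t}/2$. Hence
\begin{align*}
  N(x)\le\int_{0}^{\infty}\TV(s_{r}\circ x)\,dr
  &=\frac12\sum_{e=(u,v)}w_{e}\,\Big|x(u)\abs{x(u)}-x(v)\abs{x(v)}\Big|\\
  &\le\frac12\sum_{e=(u,v)}w_{e}\,\nabla_{e}x\,(\abs{x(u)}+\abs{x(v)}).
\end{align*}
By Cauchy--Schwarz, this is at most $\frac12\sqrt{\En(x)\cdot2x^{T}Dx}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eigs}]
For (E.1), add a constant to $x$ so that $x^{T}Dx\le\En(x)/\lambda_{2}$, and
combine Lemma~\ref{lem:cheeger} with Theorem~\ref{thm:compare}.

For (E.2), the same two results show that if $x^{T}D_{G}x=1$, then
\[
  \sqrt{\En_{H}(x)}\le\sqrt{\En_{G}(x)}+4\sqrt{\epsilon}\,\En_{G}(x)^{1/4}
  \le\left(\En_{G}(x)^{1/4}+2\sqrt{\epsilon}\right)^{2}.
\]
Degrees are cuts, so $x^{T}D_{H}x\ge1/(1+\epsilon)$. The Courant--Fischer
theorem and the bound $\lambda_{k}(G)\le2$ now give
\[
  \lambda_{k}(H)^{1/4}
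  \le(1+\epsilon)^{1/4}\left(\lambda_{k}(G)^{1/4}+2\sqrt{\epsilon}\right)
  \le\lambda_{k}(G)^{1/4}+2^{1/4}\left(\epsilon/4+2\sqrt{\epsilon}\right).
\]
The last term is at most $3\sqrt{\epsilon}$. Exchanging $G$ and $H$ completes
the proof.
\end{proof}

Both parts are tight, up to constants, at every scale of $\lambda_{2}$ from
$\epsilon^{2}$ to a constant.

\begin{proposition}\label{pro:eigs}
For every integer $\ell$ with $30\le\ell\le1/\epsilon$, there is a weighted
tree $G$ with $\lambda_{2}(G)=\Theta(1/\ell^{2})$ and a $(1+\epsilon)$-cut
approximation $H$ such that
$\lambda_{2}(H)^{1/4}\le\lambda_{2}(G)^{1/4}-\sqrt{\epsilon}/120$. Moreover,
$\En_{H}(x)\le(1-\sqrt{\epsilon\ell}/15)\,\En_{G}(x)$ for some non-constant $x$.
\end{proposition}
\begin{proof}
Let $\omega=\pi/(2\ell)$ and $\lambda=1-\cos\omega\ge1/\ell^{2}$. Let $G$
consist of an unweighted path on $\{-\ell,\dots,\ell\}$, an edge $(0,z)$ of
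weight $\epsilon$, and an edge $(z,z')$ of weight $\epsilon\cot^{2}\omega$.
Obtain $H$ by replacing $(0,z)$ with $(\ell,z)$. As in Lemma~\ref{lem:leaves},
this is a $(1+\epsilon)$-cut approximation.

The tree $G$ has three branches at $0$. We define one function on each,
vanishing elsewhere: $\phi_{\pm}(\pm i)=\sin(\omega i)$ for $1\le i\le\ell$,
and $\chi(z)=1$, $\chi(z')=1/\cos\omega$. Each is positive on its branch and
satisfies $Lf=\lambda Df$ away from $0$. By the Perron--Frobenius theorem,
every $f$ with $f(0)=0$ has $\En_{G}(f)\ge\lambda f^{T}Df$. So
$\lambda_{2}(G)\ge\lambda$.

Let $t=\sqrt{\epsilon\ell}\le1$ and $t'=t+\epsilon/\sin\omega\le2t$, and set
$x=\chi+t\phi_{+}-t'\phi_{-}$. The choice of $t'$ makes $Lx=\lambda Dx$ hold at
$0$ as well. Hence $\lambda_{2}(G)=\lambda$ and $x^{T}D\one=0$. We have
$\En_{G}(\chi)=\epsilon(1+\tan^{2}(\omega/2))\le2\epsilon$ and
$\En_{G}(\phi_{\pm})\le\ell\omega^{2}\le2.5/\ell$, so
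$\En_{G}(x)\le15\epsilon$. Thus,
\[
  \En_{H}(x)=\En_{G}(x)-\epsilon+\epsilon(1-t)^{2}\le(1-t/15)\,\En_{G}(x).
\]
For every constant $c$,
$(x-c\one)^{T}D_{H}(x-c\one)\ge x^{T}D_{G}x/(1+\epsilon)$. As
$\epsilon\le t/30$, we get
$\lambda_{2}(H)\le(1+\epsilon)(1-t/15)\lambda\le(1-t/30)\lambda$. So the fourth
root drops by at least $\lambda^{1/4}t/120\ge\sqrt{\epsilon}/120$.
\end{proof}

\subsection{Relative Eigenvalues}

The next bound follows so quickly from classical formulas that it may be
folklore. We include it because Lemma~\ref{lem:leaves} shows that it is tight.

\begin{theorem}[Few Bad Directions]\label{thm:relative}
Let $H$ be a $(1+\epsilon)$-cut approximation of a connected graph $G$, and let
$\mu_{1},\dots,\mu_{n-1}$ be the non-zero eigenvalues of $L_{G}^{+}L_{H}$. Then,
\[
  \sum_{i}\left(\sqrt{\mu_{i}}-1/\sqrt{\mu_{i}}\right)^{2}\le2\epsilon(n-1).
\]
In particular, for every $k\ge1$, fewer than $k$ of the $\mu_{i}$ lie outside
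$[1/\sigma,\sigma]$, where $\sigma=(1+\sqrt{2\epsilon n/k})^{2}$.
\end{theorem}
\begin{proof}
Let the weight of a forest be the product of the weights of its edges. By the
matrix-tree theorem (see~\cite{Chaiken}), $\Reff(u,v)$ is the total weight of
the two-component spanning forests that separate $u$ from $v$, divided by the
total weight of the spanning trees. So effective resistance is an
$\ell_{1}$-metric, and \eqref{eqn:l1} gives
\[
  \sum_{i}\mu_{i}=\sum_{e}h_{e}\Reff(e)\le(1+\epsilon)\sum_{e}w_{e}\Reff(e)
  =(1+\epsilon)(n-1).
\]
Exchanging $G$ and $H$ gives the same bound on $\sum_{i}1/\mu_{i}$. Add the two
and subtract $2(n-1)$. Each $\mu_{i}$ outside $[1/\sigma,\sigma]$ contributes
more than $2\epsilon n/k$ to the resulting sum.
\end{proof}

For tightness, apply Lemma~\ref{lem:leaves} to an unweighted path with $\ell$
edges, with $K$ a unit edge between its ends, so that $\kappa=\ell$. Glue $k$
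copies together at one end of the path. The result has $n=k(\ell+1)+1$
vertices, and $k$ of its relative eigenvalues are at least
$(1+\sqrt{\epsilon\ell}/2)^{2}$.

\section{The Sizes of Sparsifiers}\label{sec:size}

A cut approximation of a connected graph has at least $n-1$ edges. So,
by~\cite{BSS}, the smallest $(1+\epsilon)$-spectral sparsifier is at most
$O(\min(\epsilon^{-2},n))$ times larger than the smallest $(1+\epsilon)$-cut
sparsifier. We now show that both terms can be attained.

\begin{theorem}[Separation]\label{thm:size}
Let $0<\epsilon\le1$.
\begin{itemize}
\item[(S.1)] For all positive integers $k$ and $\ell$, there is a weighted
graph on $n=2k\ell+1$ vertices that has a reweighted spanning tree as a
$(1+\epsilon)$-cut approximation, and whose $(1+\epsilon)$-spectral
approximations all have at least
$(k\ell/48)\min(k,\epsilon^{-2},\ell/\epsilon)$ edges.
\item[(S.2)] There are simple unweighted graphs, with $n\to\infty$, that have
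reweighted subgraphs with $(1+o(1))n$ edges as $(1+\epsilon)$-cut
approximations, and whose $(1+\epsilon)$-spectral approximations all have at
least $(1-o(1))n/(32\epsilon^{2})$ edges.
\end{itemize}
\end{theorem}

The bound in (S.1) is $\Omega(n/\epsilon^{2})$ when $k\ge\epsilon^{-2}$ and
$\ell\ge1/\epsilon$. It is $\Omega(n^{2})$ when $\ell=1$ and $k\le1/\epsilon$.
The lower bounds hold for all graphs on the same vertices, whether or not they
are subgraphs.

Both parts use the graph $G(k,\ell,q,M)$, defined as follows. From a root grow
$k$ paths, called \emph{legs}, each with $\ell$ edges of weight $M$. Their far
ends are the \emph{tips}. There are also $q$ \emph{outer} vertices, each joined
to every tip by an edge of weight $1/k$. Heavy legs hide from the cuts which
tips an outer vertex is attached to. If the legs are long, the energy can still
detect it.

\begin{lemma}\label{lem:spider}
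If a $(1+\epsilon)$-spectral approximation $H$ of $G=G(k,\ell,q,M)$ has $s$
edges, then
\[
  s\ge\min\left(\frac{qk}{2},\ \frac{q}{16\epsilon^{2}(1+kM/(q\ell))}\right).
\]
\end{lemma}
\begin{proof}
Let $\Delta=L_{H}-L_{G}$. As $\abs{x^{T}\Delta x}\le\epsilon\En(x)$ for all
$x$, we have $\abs{x^{T}\Delta y}\le\epsilon\sqrt{\En(x)\En(y)}$ for all $x$
and $y$. Let $\psi_{a}$ increase linearly from $0$ at the root to $1$ at the
tip of leg $a$, and vanish off that leg. With $\beta=q/k+M/\ell$, and with $u$
ranging over the outer vertices,
\[
  \En\Big(\sum_{a}c_{a}\psi_{a}\Big)=\beta\sum_{a}c_{a}^{2}
  \quad\text{and}\quad
  \En\Big(\sum_{u}b_{u}\one_{u}\Big)=\sum_{u}b_{u}^{2}.
\]
So the $q\times k$ matrix with entries
\[
  Z(u,a)=\one_{u}^{T}\Delta\psi_{a}=\frac1k-\sum_{v}h_{(u,v)}\psi_{a}(v)
\]
has operator norm at most $\epsilon\sqrt{\beta}$, and hence Frobenius norm at
most $\epsilon\sqrt{\beta k}$.

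Let $\Sigma$ be the set of pairs $(u,a)$ for which $H$ has an edge from $u$ to
the support of $\psi_{a}$. Then $\abs{\Sigma}\le s$, and every entry outside
$\Sigma$ equals $1/k$. The sum of all the entries is at most
$\epsilon\sqrt{\beta qk}$. By Cauchy--Schwarz, the sum of those in $\Sigma$ is
at least $-\epsilon\sqrt{\beta ks}$. As $H$ is connected, $s\ge q$, and so
\[
  \frac{qk-s}{k}\le\sum_{(u,a)\notin\Sigma}Z(u,a)\le2\epsilon\sqrt{\beta ks}.
\]
If $s\le qk/2$, this implies $s\ge q^{2}/(16\epsilon^{2}\beta k)$, which is the
second term in the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For (S.1), take $q=k\ell$ and $M=2\ell/\epsilon$. Lemma~\ref{lem:spider} gives
the lower bound. To form the tree, keep the legs and join each outer vertex to
a single tip with weight $1$, using each tip $\ell$ times. Consider a set $S$
that omits the root and contains $j$ tips. It cuts leg edges of weight at least
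$jM$. If the outer vertex $u$ is joined to tip $a$, then its contributions to
the two cuts differ by $\abs{j/k-\one_{S}(a)}$. These differences sum to at
most $qj/k+j\ell=\epsilon jM$. So the tree is a $(1+\epsilon)$-cut
approximation.

For (S.2), we thicken the legs into chains of complete bipartite graphs, as in
the ring of~\cite{ST}. Let $k=\lceil\epsilon^{-2}\rceil$ and
$\ell=\lceil12/\epsilon\rceil$. For an integer $t\to\infty$, let $g=k\ell t$
and $q=gkt=g^{2}/\ell$. Replace the root and every other vertex of the legs by
a group of $g$ vertices, and every leg edge by a complete bipartite graph.
Divide the $q$ outer vertices into $g$ classes of size $kt$, and join each
vertex of class $i$ to the $i$th vertex of every tip group. All edges have
weight $1$. The groups contain $O_{\epsilon}(\sqrt{q})$ vertices in total, so
$q=(1-o(1))n$.

Contracting the groups gives $k$ times the graph $G(k,\ell,q,g^{2}/k)$.
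Contraction preserves spectral approximation and does not increase the number
of edges. So Lemma~\ref{lem:spider} gives the lower bound $q/(32\epsilon^{2})$.

To build the cut sparsifier, let each outer vertex keep one edge, with weight
$k$, so that each vertex of each tip group is used $t$ times. Consider a set
$S$, which we may assume contains at most half of the root group. Suppose it
contains $j_{a}$ vertices of tip group $a$, and let $j=\sum_{a}j_{a}$. As
before, the cut changes by at most $2jkt=2jg/\ell$.

On the other hand, leg $a$ carries a flow of value $j_{a}g/2$ from those
$j_{a}$ vertices to the root vertices outside $S$. To see this, spread the flow
evenly over the available edges of each bipartite graph. There are $j_{a}g$ of
them in the first and at least $g^{2}/2$ in each of the others. So $S$ cuts at
least $jg/2$ leg edges, and the relative change in the cut is at most
$4/\ell\le\epsilon/3$.

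Finally, use~\cite{BSS} to replace the legs by a $(1+\epsilon/3)$-spectral
sparsifier with $O_{\epsilon}(\sqrt{q})$ edges. As
$(1+\epsilon/3)^{2}\le1+\epsilon$, the result is a $(1+\epsilon)$-cut
approximation with $(1+o(1))n$ edges.
\end{proof}

\section{Final Remarks}\label{sec:final}

For an individual graph, Theorem~\ref{thm:main} locates the accuracy at which
cut approximations become spectral only up to a factor of
$O(\min(\Lambda,\log n))$. Our examples show that length alone cannot remove
this gap. The finer parameter $\max_{x}N(x)/\En(x)$ gives an upper bound on the
spectral error through Theorem~\ref{thm:compare}, and we do not know whether it
determines this accuracy up to a constant. We have also not addressed how well
$\Lambda$ can be approximated in polynomial time.

Theorem~\ref{thm:size} determines, up to a constant, the largest ratio between
the sizes of spectral and cut sparsifiers when $\epsilon\ge n^{-1/3}$ and when
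$\epsilon\le1/n$. Between these values, taking $k$ near $\sqrt{n/\epsilon}$ in
(S.1) gives a ratio of $\Omega(\sqrt{n/\epsilon})$. We have not proved a
matching upper bound in that range.

\end{document}
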